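# Minimax Prediction of Marginally Stable Linear Systems in Weighted Filter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax error of forecasting an unknown autonomous linear system from one noisy trajectory. For $s$ states, spectral radius at most one and noise level $\sigma$, the error $h$ steps beyond $n$ observations is of order $\sigma s\sqrt{\log n/n}\,\exp(\Theta(s\sqrt{h/n}))$ when $s\le n^{1/2-\epsilon}$ and $h\le n/13$. No separation of frequencies and no bound on amplitudes is assumed. For signals that admit an unknown linear predictor of length $N$ and norm $\rho/\sqrt N$, we obtain the error $\sigma\rho^2\sqrt{\log N/N}$, which meets the known lower bound. Both rates are attained by a second-order cone program. The main step solves a weighted Hilbert transform equation by splitting it into an isometry and a strict contraction.

## I. Mathematical preliminary and learning background

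Forecasting a sum of oscillations with unknown frequencies is an old problem. Its statistical theory without a frequency gap has been developed in [6–8, 10, 12, 13], mainly by fitting a linear filter to the data through convex programming. Related work on learning dynamical systems, for example [5, 9], bounds cumulative regret with constants that depend on the size of the trajectory. This paper concerns the error of a single forecast, uniformly over all trajectories.

We index time by the lag from the target. Thus $x_0$ is to be predicted from

$$y_k=x_k+\sigma\xi_k,\qquad k=h,\dots,h+n-1, \tag{1.1}$$

where $h\ge1$ and the $\xi_k$ are independent standard complex Gaussian variables. Let $X_s$ be the class of sequences

$$x_k=u^{\top}A^{\,n+h-1-k}v,\qquad 0\le k\le n+h-1, \tag{1.2}$$

where $u,v\in\mathbb C^s$ and the eigenvalues $\zeta_j$ of $A\in\mathbb C^{s\times s}$ satisfy $|\zeta_j|\le1$. The class contains all sums of $s$ complex sinusoids, and it allows damping and Jordan blocks. Its minimax risk is

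$$\mathcal R(s,n,h)=\inf_{\hat x}\sup_{x\in X_s}\big(\mathbb E|\hat x-x_0|^2\big)^{1/2}. \tag{1.3}$$

For a polynomial $f=\sum f_kz^k$ put $\langle f,x\rangle=\sum f_kx_k$. Denote by $\mathcal P_{h,N}$ the span of $z^h,\dots,z^N$, and let $p(z)=\prod_j(1-\zeta_jz)$. By the Cayley–Hamilton theorem,

$$\langle pg,x\rangle=0\qquad\text{whenever }\deg g\le n-s. \tag{1.4}$$

We call $\varphi$ a *reproducing filter* if $p$ divides $1-\varphi$.

Throughout, $c$ and $C$ are positive absolute constants and $w(r)=\sqrt{1-r^2}$. Means and convolutions on circles use normalized arc length. We write $M_q(r,f)$ for the $L^q$ mean of $f$ on $|z|=r$, and $\|f\|_q=M_q(1,f)$. The Hilbert transform on the unit circle is $\mathcal H$. The algebra of functions analytic in the unit disc and continuous on its closure is $\mathcal A$.

**Lemma 1.** *Let $K\ge1$ be an integer and $1\le q\le\infty$.*

*(a) For $f\in\mathcal A$, $M_q(r,f)$ is nondecreasing in $r$. If $f$ contains only powers $z^k$ with $|k|\le K$, then $\|f'\|_q\le K\|f\|_q$, and $M_q(r,f)\le r^K\|f\|_q$ for $r\ge1$.*

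*(b) The de la Vallée Poussin kernel $V_K$ has Fourier coefficients $1$ for $|k|\le K$ and $0$ for $|k|\ge2K$. It satisfies $\|V_K\|_1\le3$ and $|V_K(e^{it})|\le CK/(1+K^2t^2)$ for $|t|\le\pi$.*

*(c) There is a Jackson kernel $J_K\ge0$ of degree at most $K$, with mean one and first absolute moment at most $C_0/K$, where $C_0\ge1$ is absolute. Hence $\|f-J_K*f\|_q\le C_0\|f'\|_q/K$.*

*(d) If $\Omega$ is positive and harmonic in the disc, the set $\{t:\sup_r\Omega(re^{it})\ge\lambda\}$ has length at most $C\,\Omega(0)/\lambda$.*

**Proof.** See [3, 4, 16]. □

We now review what is known. Suppose that an unknown filter of length $N$ and $\ell^2$ norm $\rho/\sqrt N$ recovers the signal with small bias. Juditsky and Nemirovski [10] showed that a data-driven filter then has pointwise error of order $\sigma\rho^4\sqrt{\log N/N}$. A lower bound of order $\sigma\rho^2\sqrt{\log N/N}$ was given in [6]. The least-squares fits of [8, 13] reduced the exponent of $\rho$ in the upper bound to $3$. To our knowledge, the gap between the exponents $2$ and $3$ has remained open.

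For sums of $s$ sinusoids, one-sided filters exist with $\rho=s$ up to a logarithm [8], so these bounds scale as $s^3$. Ostrovskii [12] estimated the observed trajectory with squared $\ell^2$ error $\sigma^2s$, up to logarithms. This essentially settles estimation in the middle of the window, where two-sided filters with $\rho^2\asymp s$ exist. For a forecast, one can project his estimate onto the nonconvex signal class and apply a one-sided filter. The result is $\sigma s^{3/2}/\sqrt n$ up to logarithms, the best rate we can extract from the literature even without regard to computation. For longer horizons, Zhang [15] proved a deterministic extrapolation inequality in continuous time, with a factor corresponding to $s^{O(1)}\exp(O(s\sqrt{h/n}))$.

One step of our method resembles You's analysis of the cosh-weighted finite Hilbert transform [14]. That paper works with two norms, weighted by $w$ and by $1/w$. It divides out the large part of the cosh weight, so that an isometry minus a strict contraction remains. Coerciveness and a convergent iteration follow for every size of the weight. We use a similar splitting for a weight that may vanish to order $s$. No theorem of [14] is invoked.

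The results are as follows. Section II introduces two weighted norms and a saddle-point predictor. Section III constructs bounded reproducing filters of weighted norm $O(s/\sqrt n)$. Section IV determines (1.3) and shows that the correct exponent of $\rho$ is $2$. Section V reduces the predictor to a cone program.

## II. Weighted Norms and a Saddle-Point Predictor

Let $n\ge4$ and $h\le n$. For $f$ analytic near the closed disc and for a sequence $u$, define

$$\|f\|_d=\int_0^1\frac{M_1(r,f')}{w(r)}\,dr, \tag{2.1}$$

$$\|u\|_m=\sup_{|z|<1}w(|z|)\,|\tilde u(z)|,\qquad \tilde u(z)=\sum_{k=h}^n\Big(2-\frac1k\Big)u_kz^{k-1}. \tag{2.2}$$

The subscripts follow [14]. The first expression is the classical analytic Besov seminorm of $B^{1/2}_{1,1}$.

**Lemma 2.** *For every trigonometric polynomial $L$,*

$$\|fg\|_d\le\|f\|_\infty\|g\|_d+\|g\|_\infty\|f\|_d,\qquad \|L*f\|_d\le\|L\|_1\|f\|_d. \tag{2.3}$$

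*Moreover,*

$$\|f\|_d\le4\sqrt N\,\|f\|_1\quad\text{for } f\in\mathcal P_{0,N}, \tag{2.4}$$

$$|\langle f,u\rangle|\le\|f\|_d\|u\|_m\quad\text{for } f\in\mathcal P_{h,n}. \tag{2.5}$$

**Proof.** The product rule and rotation invariance give (2.3). Lemma 1(a) and Cauchy's formula give $M_1(r,f')\le\min\{N,(1-r)^{-1}\}\|f\|_1$. Since $w(r)\ge\sqrt{1-r}$, integration yields (2.4). By Parseval's equality on each circle,

$$\int_0^1\frac1{2\pi}\int_{-\pi}^{\pi}f'(re^{it})\,\tilde u(re^{-it})\,dt\,dr=\sum_k(2k-1)f_ku_k\int_0^1r^{2k-2}dr=\langle f,u\rangle,$$

which implies (2.5). □

**Lemma 3.** *With probability at least $1-\delta$, $\|\xi\|_m\le C\sqrt{\log(n/\delta)}$. Also $\mathbb E\|\xi\|_m^2\le C\log n$.*

**Proof.** Put $l_*=\lceil\log_2n\rceil$ and

$$r_l=1-2^{-l}\quad(0\le l<l_*),\qquad r_{l_*}=1. \tag{2.6}$$

For $r_{l-1}\le|z|\le r_l$ we have $w(|z|)\le2\cdot2^{-l/2}$ and $|\tilde\xi(z)|\le M_\infty(r_l,\tilde\xi)$. By Lemma 1(a), this maximum is at most twice the maximum over $8n$ equally spaced points of the circle. At each such point, $\tilde\xi$ is Gaussian with variance at most $4\cdot2^l$. Hence $\|\xi\|_m$ is at most $8$ times the largest modulus of $8nl_*$ standard complex Gaussian variables. A union bound gives the tail estimate, and integrating it gives the second moment. □

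Let $\Phi\subset\mathcal P_{h,N}$ be compact, with $2N\le n$. The predictor is

$$\hat\varphi\in\arg\min_{\varphi\in\Phi}\ \max_{\psi\in\Phi}\ |\langle\psi(1-\varphi),y\rangle|,\qquad \hat x=\langle\hat\varphi,y\rangle. \tag{2.7}$$

Only observed lags occur here, because $\psi(1-\varphi)\in\mathcal P_{h,n}$.

**Theorem 1.** *Suppose $\|\psi\|_\infty\le M$ and $\|\psi\|_d\le\beta$ for all $\psi\in\Phi$. Let $x$ be any sequence, let $\varphi_*\in\Phi$, and put*

$$b=\max_{\psi\in\Phi\cup\{1\}}|\langle\psi(1-\varphi_*),x\rangle|.$$

*Then*

$$|\hat x-x_0|\le3b+(3+4M)\,\beta\sigma\|\xi\|_m. \tag{2.8}$$

**Proof.** By (2.3), $\|\psi(1-\varphi)\|_d\le(1+2M)\beta$ for all $\varphi,\psi\in\Phi$. From $1-\hat\varphi=\varphi_*(1-\hat\varphi)+(1-\varphi_*)(1-\hat\varphi)$ we obtain

$$x_0-\hat x=\langle\varphi_*(1-\hat\varphi),y\rangle-\sigma\langle\varphi_*(1-\hat\varphi),\xi\rangle+\langle(1-\hat\varphi)(1-\varphi_*),x\rangle-\sigma\langle\hat\varphi,\xi\rangle.$$

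By the optimality of $\hat\varphi$ and (2.5), the first term has modulus at most

$$\max_{\psi\in\Phi}|\langle\psi(1-\varphi_*),y\rangle|\le b+(1+2M)\beta\sigma\|\xi\|_m.$$

The other three terms are bounded by $(1+2M)\beta\sigma\|\xi\|_m$, $2b$ and $\beta\sigma\|\xi\|_m$, respectively. □

**Remark 1.** The commutation of the fitted filter with the unknown one is taken from [10]. The idea of bounding the supremum of the transfer function together with an $L^1$ norm is due to [12]. What differs in (2.7) is the weighted norm, and the testing of the residual only against filters in $\Phi$.

## III. Reproducing Filters by Strict Contraction

Eigenvalues equal to zero do not affect $p$, and we discard them in this section. Write $\zeta_j=|\zeta_j|e^{-i\theta_j}$ and $P(z)=(1-|z|^2)/|1-z|^2$. We first build a rational filter by pairing each zero of $p$ with a pole, and then give it finite length.

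**Lemma 4.** *Let $\kappa>s$. There are points $\alpha_j$ on the segments $(0,\zeta_j]$, with $|\alpha_j|<1$, such that*

$$\Omega(z):=\sum_jP(\alpha_jz)\le4\kappa\qquad(|z|\le1). \tag{3.1}$$

*Moreover, the union $E$ of the arcs $\{e^{it}:|t-\theta_j|\le1-|\alpha_j|\}$, over those $j$ with $\alpha_j\ne\zeta_j$, has length at most $Cs/\kappa$.*

**Proof.** Put $\alpha_j=e^{-a_j-i\theta_j}$, with $a_j>0$ and $a_j\ge-\log|\zeta_j|$, and maximize

$$W=\sum_{j,k}\log|1-\alpha_j\bar\alpha_k|-(\kappa-s)\sum_ka_k.$$

Each logarithm is at most $\log2$. Thus $W\to-\infty$ if some $a_k$ tends to $0$ or to $\infty$, and a maximum exists. Using $2\operatorname{Re}[z/(1-z)]=P(z)-1$, we find $\partial W/\partial a_k=\Omega(\bar\alpha_k)-\kappa$. Therefore

$$\Omega(\bar\alpha_k)\le\kappa,\quad\text{with equality if }\alpha_k\ne\zeta_k. \tag{3.2}$$

Given $|z|=1$, choose $k$ to minimize $|1-\alpha_kz|=|z-\bar\alpha_k|$. For every $j$,

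$$|1-\alpha_j\bar\alpha_k|\le|1-\alpha_jz|+|z-\bar\alpha_k|\le2|1-\alpha_jz|.$$

It follows that $P(\alpha_jz)\le4P(\alpha_j\bar\alpha_k)$. Summation proves (3.1) on the circle. Since $\Omega$ is harmonic, it holds inside as well.

Now let $\alpha_k\ne\zeta_k$, and let $z=|\alpha_k|e^{it}$ with $|t-\theta_k|\le1-|\alpha_k|$. Then

$$|1-\alpha_jz|\le|1-\alpha_j\bar\alpha_k|+1-|\alpha_k|\le2|1-\alpha_j\bar\alpha_k|,$$

so $\Omega(z)\ge\kappa/4$ by (3.2). As $\Omega(0)=s$, Lemma 1(d) bounds the length of $E$. □

For $|\zeta|\le1$ and $\alpha\in[0,\zeta]$ with $|\alpha|<1$, we call

$$q_{\zeta,\alpha}(z)=\frac{1-\zeta z}{1-\alpha z}$$

a *factor of size* $|\zeta-\alpha|$. It maps the unit circle into the circle with real diameter from $\frac{1-|\zeta|}{1-|\alpha|}$ to $\frac{1+|\zeta|}{1+|\alpha|}$. Together with a direct computation, this gives

$$\|q_{\zeta,\alpha}\|_\infty\le1+|\zeta-\alpha|,\qquad |q_{\zeta,\alpha}'(z)|=\frac{|\zeta-\alpha|}{|1-\alpha z|^2},\qquad \|q_{\zeta,\alpha}'\|_1\le1. \tag{3.3}$$

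Fix an integer $K\ge Cs^2$, with $C$ large, and apply Lemma 4 with $\kappa=K/(32C_0)$. Define

$$Q=\prod_jq_{\zeta_j,\alpha_j},\qquad B(z)=\prod_j\frac{z-\bar\alpha_j}{1-\alpha_jz}. \tag{3.4}$$

On the circle $|B|=1$ and $|B'|=\Omega$. Hence

$$\|B'\|_\infty\le\frac K{8C_0},\qquad\|B'\|_1=s. \tag{3.5}$$

**Lemma 5.** *There is a product $D$ of at most $s$ further factors such that the factors of $R=QD$ have total size at most $a:=C_2s^2/K\le1$, with $C_2$ absolute, and*

$$\|R\|_d\le Cs/\sqrt K. \tag{3.6}$$

**Proof.** Let $\Gamma$ run over the components of $E$. Assign each $j$ with $\alpha_j\ne\zeta_j$ to the component containing its arc. The remaining factors of $Q$ equal one. Let $Q_\Gamma$ be the product of the $s_\Gamma$ factors assigned to $\Gamma$, and put

$$\ell_\Gamma=|\Gamma|+s_\Gamma/K,\qquad\mu_\Gamma=K\ell_\Gamma^2.$$

Lemma 4 gives $\sum\ell_\Gamma\le C_1s/K$. Consequently

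$$\sum_\Gamma\sqrt{\mu_\Gamma}\le\frac{C_1s}{\sqrt K},\qquad\sum_\Gamma\mu_\Gamma\le\frac{C_1^2s^2}K\le\frac12. \tag{3.7}$$

The factors of $Q_\Gamma$ have total size at most $s_\Gamma|\Gamma|\le\mu_\Gamma$. Choose $z_\Gamma\in\Gamma$. Let $D_\Gamma$ be the factor with $\zeta=\bar z_\Gamma$ and $\alpha=(1-\mu_\Gamma)\bar z_\Gamma$, and put $D=\prod D_\Gamma$. The size bound holds with $C_2=2C_1^2$. By (3.3), every subproduct of $R$ is bounded by $e$ in the disc.

Fix $\Gamma$, write $\ell=\ell_\Gamma$ and $\mu=\mu_\Gamma$, and let $\nu=|z-z_\Gamma|$ with $|z|<1$. If $\nu\ge4\ell$, then $|1-\alpha_jz|\ge\nu-2\ell\ge\nu/2$ for each $j$ assigned to $\Gamma$. In that case $|Q_\Gamma'|\le4e\mu/\nu^2$. If $\nu<4\ell$, then $|Q_\Gamma'|\le e\,\Omega(z)\le eK\le16e\mu/\nu^2$.

The denominator of $D_\Gamma$ has modulus at least $\max(\mu,\nu-\mu)\ge(\mu+\nu)/3$. Thus

$$|D_\Gamma|\le\frac{3\nu}{\mu+\nu},\qquad|D_\Gamma'|\le\frac{9\mu}{(\mu+\nu)^2},\qquad|(Q_\Gamma D_\Gamma)'|\le\frac{C\mu}{\nu(\mu+\nu)}. \tag{3.8}$$

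For $z=z_\Gamma re^{it}$ with $|t|\le\pi$, we have $\nu\ge c\sqrt{t^2+(1-r)^2}$. Polar coordinates $(\varrho,\phi)$ in the half-plane of $(t,1-r)$ give

$$\|Q_\Gamma D_\Gamma\|_d\le C\int_0^\pi\frac{d\phi}{\sqrt{\sin\phi}}\int_0^\infty\frac{\mu\,d\varrho}{\sqrt\varrho\,(\mu+\varrho)}\le C\sqrt\mu.$$

The product rule yields $\|R\|_d\le e\sum_\Gamma\|Q_\Gamma D_\Gamma\|_d$. Now (3.6) follows from (3.7). □

We next seek a small $v\in\mathcal A$ for which $Q(D-v)$ is a polynomial of degree at most $4K$. This is the weighted Hilbert transform equation

$$(\mathrm{Id}+i\mathcal H)\big[z^{-4K-1}Qv\big]=(\mathrm{Id}+i\mathcal H)\big[z^{-4K-1}R\big]. \tag{3.9}$$

Its weight $Q$ can vanish to order $s$ on the circle. In a step resembling the treatment of the cosh weight in [14], we divide out the degenerate part, which here is $Q/B$. The remaining weight $B$ acts isometrically on every $L^q$. By (3.5), its inverse $\bar B$ can be truncated at the cost of a strict contraction.

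**Lemma 6.** *There is $v\in z^K\mathcal A$ such that $B(D-v)$ is a polynomial of degree at most $4K$ and*

$$\|v\|_\infty\le C,\qquad\|v\|_1\le Cs/K. \tag{3.10}$$

**Proof.** Put $Xf=f-V_{2K}*f$ and $B_K=J_K*B$. The operator $X$ has norm at most $4$ on every $L^q$ and maps $\mathcal A$ into $z^{2K}\mathcal A$. Since $B_K$ has degree at most $K$, the boundary function $\overline{B_K}\,Xf$ belongs to $z^K\mathcal A$. For $f\in\mathcal A$ we therefore have the decomposition

$$V_{2K}*f+B\,\overline{B_K}\,Xf=f-Tf,\qquad Tf=B\,\overline{(B-B_K)}\,Xf, \tag{3.11}$$

and $T$ maps $\mathcal A$ into itself. By (3.5) and Lemma 1(c), $\|B-B_K\|_\infty\le1/8$. Hence

$$\|Tf\|_q\le\tfrac18\|Xf\|_q\le\tfrac12\|f\|_q. \tag{3.12}$$

The sequence

$$f^{(0)}=BD,\qquad f^{(k+1)}=BD+Tf^{(k)} \tag{3.13}$$

thus converges in $\mathcal A$ to a solution of $f-Tf=BD$. Set $v=\overline{B_K}\,Xf$. Then (3.11) reads $B(D-v)=V_{2K}*f$, which is a polynomial of degree at most $4K$.

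From $Xf=X(BD)+XTf$ and (3.12) we get $\|Xf\|_q\le2\|X(BD)\|_q$. Also $|B_K|\le1$. It follows that $\|v\|_\infty\le8e$. Since $X$ annihilates $J_K*(BD)$,

$$\|v\|_1\le8\|BD-J_K*(BD)\|_1\le8C_0\|(BD)'\|_1/K\le Cs/K,$$

where the last step uses (3.3) and (3.5). □

**Theorem 2.** *Let $K\ge Cs^2$ and $1\le h\le K$. For any $\zeta_1,\dots,\zeta_s$ in the closed unit disc, there is a reproducing filter $\varphi\in\mathcal P_{h,6K}$ with*

$$\|\varphi\|_\infty\le Ce^{Cs\sqrt{h/K}},\qquad\|\varphi\|_d\le\frac{Cs}{\sqrt K}\,e^{Cs\sqrt{h/K}}. \tag{3.14}$$

**Proof.** The polynomial $Y=B(D-v)$ vanishes at the points $\bar\alpha_j$, with multiplicity. Therefore

$$G:=Q(D-v)=p\cdot\frac{Y}{\prod_j(z-\bar\alpha_j)}$$

is a polynomial multiple of $p$, of degree at most $4K$. It satisfies $\|G\|_\infty\le C$ and $G\equiv R \pmod{z^K}$. By (3.3), $\|R'\|_1\le2es$, so

$$\|G-J_K*R\|_1\le\|Qv\|_1+\|R-J_K*R\|_1\le Cs/K.$$

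Apply (2.4) to the polynomial $G-J_K*R$, and apply (2.3) and (3.6) to $J_K*R$. This gives

$$\|G\|_d\le Cs/\sqrt K. \tag{3.15}$$

It remains to remove the lags $1,\dots,h-1$. Put $\gamma=\sqrt{ah}$ and $r=e^{-\sqrt{a/h}}$. For $|z|\le r$, each factor of $R$ satisfies

$$\frac1{|q_{\zeta,\alpha}(z)|}=\Big|1+\frac{(\zeta-\alpha)z}{1-\zeta z}\Big|\le1+|\zeta-\alpha|\sqrt{h/a}.$$

Thus $F(z)=1/R(rz)$ has $\|F\|_\infty\le e^\gamma$. From $F'(z)=-rR'(rz)F(z)^2$ and Lemma 1(a) we also get $\|F\|_d\le e^{2\gamma}\|R\|_d$.

Let $L(z)=V_h(z/r)$, so that $\|L\|_1\le3r^{-2h}=3e^{2\gamma}$. The polynomial $S=L*F$ has degree below $2h$, and its Taylor coefficients agree with those of $1/R$ through degree $h$. Moreover,

$$\|S\|_\infty\le3e^{3\gamma},\qquad\|S\|_d\le3e^{4\gamma}\|R\|_d. \tag{3.16}$$

Since $GS\equiv1\pmod{z^h}$, the filter $\varphi=1-GS$ lies in $\mathcal P_{h,6K}$ and is reproducing. The bounds (3.14) follow from (2.3), (3.6), (3.15) and (3.16). □

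Taking $K=\lfloor n/13\rfloor$ and using (1.4) and (2.5), we obtain a coerciveness inequality.

**Corollary 1.** *If $n\ge Cs^2$, $h\le n/13$ and $x\in X_s$, then*

$$\|x\|_m\ge c\,\frac{\sqrt n}{s}\,e^{-Cs\sqrt{h/n}}\,|x_0|.$$

## IV. Minimax Risks of Prediction

The lower bounds use the standard second-moment method.

**Lemma 7.** *Let $x,x'$ be independent draws from a prior under which $x_0=\Delta>0$. Suppose*

$$\mathbb E\exp\Big(\frac2{\sigma^2}\operatorname{Re}\sum_{k=h}^{h+n-1}x_k\overline{x_k'}\Big)\le e. \tag{4.1}$$

*Then every estimator has root-mean-square error at least $\Delta/8$, either at the zero signal or at some signal in the support of the prior.*

**Proof.** The left side of (4.1) is the second moment, under the zero signal, of the likelihood ratio of the mixture. If the event $\{|\hat x|\ge\Delta/2\}$ has probability at least $1/16$ under the zero signal, we are done. Otherwise, by the Cauchy–Schwarz inequality, its probability under the mixture is at most $\sqrt e/4<1/2$. On the complement of this event the error exceeds $\Delta/2$. □

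**Theorem 3.** *If $n\ge Cs^2$ and $1\le h\le n/13$, then*

$$c\,\sigma s\sqrt{\frac{\log(n/s^2)}n}\;e^{\frac12s\sqrt{h/n}}\ \le\ \mathcal R(s,n,h)\ \le\ C\sigma s\sqrt{\frac{\log n}n}\;e^{Cs\sqrt{h/n}}. \tag{4.2}$$

*The upper bound is attained by (2.7). It also bounds $|\hat x-x_0|$ with probability $1-\delta$ when $\log n$ is replaced by $\log(n/\delta)$. The lower bound holds already for sums of $s$ undamped sinusoids.*

**Proof.** We begin with the upper bound. Let $K=\lfloor n/13\rfloor$, and let $\Phi$ consist of all $\varphi\in\mathcal P_{h,6K}$ that satisfy (3.14). This set does not depend on the system. By Theorem 2 it contains a reproducing filter $\varphi_*$. For $\psi\in\Phi\cup\{1\}$, the polynomial $\psi(1-\varphi_*)$ is a multiple of $p$ of degree at most $12K\le n-s$. Hence $b=0$ by (1.4). Theorem 1 and Lemma 3 give both forms of the upper bound.

For the lower bound, let $m=\lceil s/2\rceil$ and let $U_{m-1}$ be the Chebyshev polynomial of the second kind. Put

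$$g(k)=U_{m-1}\Big(1-\frac{k-h}n\Big)^2,\qquad\|g\|^2=\sum_{k=h}^{h+n-1}g(k)^2.$$

The degree of $g$ is at most $s-1$. Since $|U_{m-1}|\le\min(m,1/w)$ on $[-1,1]$,

$$\|g\|^2\le m^4+\sum_{j\ge1}\min(m^4,n^2/j^2)\le3nm^2.$$

Write $1+h/n=\cosh\vartheta$, so that $\vartheta\ge\sqrt{h/n}$. Then

$$U_{m-1}(\cosh\vartheta)=\sum_{j=0}^{m-1}e^{(m-1-2j)\vartheta}\ge\frac m4\,e^{(m-1)\vartheta/2}.$$

Combining the two estimates, we obtain

$$\frac{g(0)}{\|g\|}\ge\frac{cs}{\sqrt n}\,e^{\frac12s\sqrt{h/n}}. \tag{4.3}$$

By Markov's inequality for polynomials, $g$ is at least half of its maximum over $[h,h+n-1]$ on a subinterval of length $(n-1)/(4s^2)$. That subinterval contains at least $n/(8s^2)$ integers. The weights $\pi_k=g(k)^2/\|g\|^2$ therefore satisfy $\sum\pi_k^2\le\max\pi_k\le32s^2/n$.

Put $\lambda=\log(n/(32s^2))$, draw $\omega$ uniformly from $[0,2\pi]$, and set

$$x_k=\sigma\sqrt{\lambda/2}\;e^{i\omega k}g(k)/\|g\|.$$

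This signal belongs to $X_s$, and $x_0$ does not depend on $\omega$. The exponent in (4.1) is $\lambda Z$, where $Z=\sum_k\pi_k\cos k(\omega-\omega')$. We have $|Z|\le1$, $\mathbb EZ=0$ and $\mathbb EZ^2\le32s^2/n$. Hence

$$\mathbb Ee^{\lambda Z}\le1+e^\lambda\,\mathbb EZ^2\le2.$$

Since $\lambda\ge\frac12\log(n/s^2)$, Lemma 7 and (4.3) prove the lower bound.

Finally, replace $g(k)$ by $g\big((e^{i\epsilon k}-1)/(i\epsilon)\big)$ in the numerator of $x_k$. The signal becomes a sum of at most $s$ sinusoids with the same $x_0$. By continuity, (4.1) still holds for small $\epsilon$. □

We turn to signals with no assumed dynamics. Let $h=1$ and $n=8N$. Following [6, 10], call $x$ *$(N,\rho,\eta)$-predictable* if some unknown $\varphi_0\in\mathcal P_{1,N}$ satisfies

$$\|\varphi_0\|_2\le\frac\rho{\sqrt N},\qquad|\langle z^k(1-\varphi_0),x\rangle|\le\frac{\eta\sigma\rho}{\sqrt N}\quad(0\le k\le7N). \tag{4.4}$$

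**Theorem 4.** *Let $1\le\rho\le\sqrt N$ and $\eta\ge0$. The minimax root-mean-square error over $(N,\rho,\eta)$-predictable signals lies between*

$$\frac{c\,\sigma\rho^2}{\sqrt N}\sqrt{\log(1+N/\rho^4)}\qquad\text{and}\qquad\frac{C\sigma\rho^2}{\sqrt N}\Big(\eta+\sqrt{\log(8N)}\Big). \tag{4.5}$$

*The upper bound is attained by (2.7).*

**Proof.** We first replace $\varphi_0$ by a bounded filter. Put $\epsilon=\|\varphi_0\|_2^2\le1$ and $u=P_N*|\varphi_0|^2$, where $P_N$ is the Poisson kernel of radius $1-1/(2N)$. This kernel is comparable to $N/(1+N^2t^2)$ on $|t|\le\pi$. Since $\varphi_0=V_N*\varphi_0$, Lemma 1(b) and the Cauchy–Schwarz inequality give $|\varphi_0|^2\le Cu$. Comparing translates of $P_N$, we get

$$|\varphi_0(e^{i\theta})|^2\le C(1+N|t|)^2\,u(e^{i(\theta-t)}). \tag{4.6}$$

The function $F=1/(1+u+i\mathcal Hu)$ belongs to $\mathcal A$. It satisfies $F(0)=1/(1+\epsilon)$, and $|F|\le\min(1,u^{-1/2})$ on the circle. Let $g=(1+\epsilon)J_N*F$. Then $\deg g\le N$, $g(0)=1$ and $\|g\|_\infty\le2$. By (4.6) and the moment bound for $J_N$, we have $\|\varphi_0g\|_\infty\le C$. By Parseval's equality,

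$$\|g-1\|_2^2\le4\big(\|F\|_2^2-F(0)^2\big)\le8\epsilon.$$

Thus $\varphi_1=1-(1-\varphi_0)g$ lies in $\mathcal P_{1,2N}$, with $\|\varphi_1\|_\infty\le C$ and $\|\varphi_1\|_2^2\le C\epsilon$. As in [10], we square the filter. With a suitable constant, $\varphi_*=\varphi_1^2$ belongs to

$$\Phi=\{\psi\in\mathcal P_{1,4N}:\ \|\psi\|_\infty\le C,\ \|\psi\|_1\le C\rho^2/N\}. \tag{4.7}$$

By (2.4), Theorem 1 applies with $M=C$ and $\beta=C\rho^2/\sqrt N$.

To bound $b$, write $\psi(1-\varphi_*)=(1-\varphi_0)f$, where $f=\psi g(1+\varphi_1)$ has degree at most $7N$. If $\psi=1$, then $\|f-1\|_2\le C\rho/\sqrt N$. If $\psi\in\Phi$, then

$$\|f\|_2^2\le C\|\psi\|_\infty\|\psi\|_1\le C\rho^2/N.$$

In both cases $\sum|f_k|\le C\rho$, so (4.4) gives $b\le C\eta\sigma\rho^2/\sqrt N$. Theorem 1 and Lemma 3 prove the upper bound.

The lower bound is the sparse construction of [2, 6], which we recall. Let $s=\lfloor\rho^2\rfloor$ and $m=\lfloor N/s\rfloor$. Form a set $S$ by choosing one index uniformly from each of $s$ disjoint groups of $m$ residues modulo $N$. With $\lambda=\log(1+m/s)$, put

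$$x_k=\sigma\sqrt{\frac\lambda{2n}}\sum_{j\in S}e^{2\pi ijk/N}.$$

The filter with coefficients $N^{-1}\sum_{j\in S}e^{-2\pi ijk/N}$, $1\le k\le N$, satisfies (4.4) with zero bias. The left side of (4.1) equals $(1+(e^\lambda-1)/m)^s\le e$. Lemma 7 completes the proof. □

**Remark 2.** For fixed $\epsilon>0$, the prefactors in (4.2) agree up to a constant when $s\le n^{1/2-\epsilon}$. The two bounds in (4.5) agree up to a constant when $\rho^4\le N^{1-\epsilon}$ and $\eta\le\sqrt{\log N}$. Theorem 3 does not follow from Theorem 4, since one-sided filters can require $\rho\asymp s$.

## V. Discretization by Fourier Transforms

Let $f$ be a polynomial of degree at most $n$, and evaluate it at the $8n$-th roots of unity. Each point of the circle is within angle $\pi/(8n)$ of this grid. By Lemma 1(a), the grid maximum of $|f|$ differs from $\|f\|_\infty$ by at most $(\pi/8)\|f\|_\infty$. The grid mean of $|f|$ differs from $\|f\|_1$ by at most

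$$\frac{\pi}{8n}\|f'\|_1\le\frac\pi8\|f\|_1.$$

With the radii (2.6), we also have

$$c\|f\|_d\le\sum_{l=1}^{l_*}2^{-l/2}M_1(r_l,f')\le C\|f\|_d. \tag{5.1}$$

Both inequalities follow from the monotonicity of $M_1(r,f')$. For the last term of the sum we use in addition

$$M_1(1,f')\le r_{l_*-1}^{-n}M_1(r_{l_*-1},f')\le CM_1(r_{l_*-1},f').$$

Every norm in (3.14) and (4.7) is therefore equivalent to one computed by $O(\log n)$ discrete Fourier transforms of length $8n$. Define $\Phi$ by these discrete norms, with enlarged constants. It still contains $\varphi_*$ and obeys the original bounds up to a constant, so Theorems 3 and 4 remain valid.

This $\Phi$ is described by $O(n\log n)$ second-order cone constraints, and the description is strictly feasible. It is invariant under multiplication by unimodular scalars. Hence (2.7) is the bilinear problem

$$\min_{\varphi\in\Phi}\max_{\psi\in\Phi}\ \operatorname{Re}\Big(\sum_k\psi_ky_k-\sum_{j,k}\psi_j\varphi_ky_{j+k}\Big). \tag{5.2}$$

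Dualizing the inner maximum gives a single second-order cone program. By the proof of Theorem 1, an optimization error $\tau$ adds at most $\tau$ to (2.8). Taking $\tau=\sigma/\sqrt n$, an interior-point method [1] needs a number of arithmetic operations polynomial in $n$ and $\log(2+\|y\|_2/\sigma)$.

## VI. Conclusion and Discussions

For $s\le n^{1/2-\epsilon}$, the minimax squared error of one-step prediction over $X_s$ is of order $\sigma^2s^2\log n/n$, and it is attained in polynomial time. The same order holds up to the horizon $h\asymp n/s^2$. Beyond that horizon, the error of every method grows exponentially in $s\sqrt{h/n}$. For general predictable signals, in the range of Remark 2, not knowing the filter costs a factor of order $\rho\sqrt{\log N}$ over the stochastic error $\sigma\rho/\sqrt N$ of that filter.

The predictor (2.7) uses an upper bound on $s$ and does not use $\sigma$. If $\sigma$ is known, the order can be selected by Lepski's rule [11]. Let $\hat x_j$ be the predictor for an admissible order $j$, and let $e_j$ be its high-probability bound from Theorem 3. Choose the least $j$ with $|\hat x_j-\hat x_k|\le2e_k$ for all admissible $k\ge j$. The event in Lemma 3 is common to all orders. On that event the chosen order is at most $s$, and the error is at most $3e_s$.

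Theorem 1 is deterministic. Dependent noise or a misspecified model therefore affects the error only through the norm $\|\cdot\|_m$ of the perturbation.

Three questions are not settled here. The logarithms in (4.2) differ when $s=n^{1/2-o(1)}$. The constants in the two exponents are not matched. Finally, the model (1.2) has observation noise only, and systems driven by inputs or process noise require a separate analysis.
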